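# The hardness of approaching optimality for subgraph preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutis, Miller and Peng showed how to find, in any graph with $n$ vertices and $m$ edges, a reweighted subgraph with $n-1+m/k$ edges and relative condition number $\tilde O(k\log^2 n)$. We ask how much of this bound an efficient algorithm can save on graphs that have far better subgraphs.

For fixed small $\epsilon,\delta>0$ and $k=\Theta(n^\delta)$, we prove that it is NP-hard to distinguish unweighted planar graphs that have a spanning tree of condition number at most $k^{1/2+\epsilon}$ from those in which every reweighted subgraph with $n-1+m/k$ edges has condition number at least $k^{1-\epsilon}$. The same reduction shows that the best spanning tree preconditioner is NP-hard to approximate within $n^{1/2-\epsilon}$.

For weighted planar graphs and the same edge budget, it is NP-hard to get within any fixed power of the optimum. Under the Exponential Time Hypothesis, polynomial time does not suffice to tell a polylogarithmic optimum from one of $\exp(\Omega(\sqrt{\log n\log\log n}))$. Finally, we show unconditionally that sampling edges by stretch loses both logarithmic factors on some graphs, whichever spanning tree is used.

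## 1 Introduction

Many fast solvers for symmetric diagonally dominant systems precondition a graph with a very sparse subgraph of itself. The number of edges beyond a spanning tree governs the cost of an iteration, and the relative condition number bounds the number of iterations. The *incremental sparsifier* of Koutis, Miller and Peng [KMP10] trades one against the other in a simple way. It scales up a low-stretch spanning tree, samples $m/k$ further edges according to their stretch, and achieves condition number $\tilde O(k\log^2 n)$.

The factor $k$ is needed in the worst case. If a graph consists of cycles of length $k/2$ joined at cut vertices, the budget forces one cycle to be replaced by a path. But this example says nothing about graphs that do have good sparse subgraphs. On those one would hope to find a preconditioner nearly as good as the best one, particularly when many systems share a matrix and a long preprocessing phase is affordable.

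In this paper we show that for subgraph preconditioners this is impossible unless P = NP. For polynomially large $k$, no polynomial time algorithm lowers the exponent of $k$ in the bound of [KMP10], even when the input is unweighted, planar, and promised to contain a spanning tree that is almost quadratically better. With weights, the best subgraph and the ones that can be found efficiently are not even polynomially related. We also show that the factor $\log^2 n$ is really incurred by sampling according to stretch.

Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 states the results. Section 5 sets up the reductions, which are carried out in Sections 6 and 7. Section 8 treats sampling, and Section 9 discusses what remains open.

## 2 Preliminaries

Input graphs are connected and have positive weights $w_e$. The *resistance* of an edge is $1/w_e$, and that of a path is the sum over its edges. For a vector $x$ and a set $X$ of weighted edges, put
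$$\mathcal E_x(X)=\sum_{uv\in X}w_{uv}(x_u-x_v)^2 .$$
The Laplacian $L_G$ is the symmetric matrix with $x^TL_Gx=\mathcal E_x(G)$. We write $A\preceq B$ when $B-A$ is positive semidefinite. The notation $\tilde O$ hides powers of $\log\log n$.

A *reweighted subgraph* $H$ of $G$ has the same vertices, a subset of the edges, and arbitrary positive weights. Its *condition number* $\kappa(G,H)$ is the least $\kappa$ such that, after scaling $H$ by a constant,
$$L_H\preceq L_G\preceq \kappa L_H .$$
We call $H$ *normalized* when it is scaled in this way. If $H$ is disconnected, $\kappa(G,H)=\infty$. We study two quantities:

- $\mathrm{opt}_k(G)$, the least condition number of a reweighted subgraph with at most $n-1+m/k$ edges;
- $\tau(G)$, the least condition number of a spanning tree that keeps the weights of $G$.

Clearly $\mathrm{opt}_k(G)\le\tau(G)$ for every $k$.

Let $T$ be a spanning tree, possibly reweighted, and let $T[e]$ be the tree path between the ends of an edge $e$. The *stretch* of $e$ is its weight in $G$ times the resistance of $T[e]$ in $T$. The Cauchy–Schwarz inequality gives the standard estimate
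$$\mathcal E_x(e)\le \mathrm{stretch}_T(e)\cdot\mathcal E_x(T[e]). \tag{1}$$
Our lower bounds use two elementary lemmas.

**Lemma 2.1.** *Let $T$ be a normalized reweighted spanning tree of $G$ with condition number $\kappa$.*

*(a) If a tree edge has an endpoint of weighted degree $2$ in $G$, its resistance in $T$ is at least $1/2$.*

*(b) Let $R$ be a path of resistance $\rho$ in $T$, and let $X$ be a set of edges of $G$ whose tree paths all contain $R$. Then $\kappa\ge\rho\sum_{e\in X}w_e$. In particular, every edge has stretch at most $\kappa$.*

**Proof.** Part (a) follows by comparing diagonal entries in $L_T\preceq L_G$. For (b), let $x$ be the potential of a unit current sent through $T$ from one end of $R$ to the other. Then $\mathcal E_x(T)=\rho$, and $x$ differs by $\rho$ across each edge of $X$. Hence $\rho^2\sum_{e\in X}w_e\le\kappa\rho$. ∎

**Lemma 2.2.** *If $G'$ is a connected union of blocks (biconnected components) of $G$, then $\kappa(G,H)\ge\kappa(G',H\cap G')$ for every reweighted subgraph $H$.*

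**Proof.** The rest of $G$ consists of parts that each hang from a single vertex of $G'$. Extend a vector on $G'$ to be constant on each such part. This changes neither quadratic form. ∎

The Exponential Time Hypothesis (ETH) [IP01] implies that 3SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

## 3 Prior work on subgraph preconditioners and related tree problems

The theory of subgraph preconditioners has concentrated on worst-case bounds. Support theory [BH03] bounds the condition number of a spanning tree by its total stretch, and Spielman and Teng [ST14] added edges to low-stretch trees to obtain a nearly-linear time solver. Kolla, Makarychev, Saberi and Teng [KMST10] achieve condition number $\tilde O(k\log n)$ with $n/k$ extra edges in polynomial time. Jambulapati and Sidford [JS21] achieve $k^2$ with $O(n/k)$ extra edges. A recent preprint of Hajiaghayi [Haj26] gives spanning trees of optimal average stretch $O(\log n)$. The solver of [KMP10] was itself accelerated in [KMP11, CKM+14, JS21].

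None of these guarantees compares the output with the best subgraph of the given graph. Practical methods such as [Fen19] do adapt the added edges to the instance. We know of no earlier inapproximability result for $\mathrm{opt}_k$ or $\tau$.

The closest hardness results concern two combinatorial relatives of $\tau$. Minimizing the *maximum stretch* of a spanning tree is NP-hard [CC95], and the inapproximability factors we know of are constants (see [LW08]). For unweighted graphs there is an $O(\log n)$-approximation [EP08]. For the *congestion* of a spanning tree, Hershkowitz and Huang [HH26] exclude constant factors under the Small Set Expansion Hypothesis. Atalig, Chrobak, Kolman and Tiwary [ACKT26] prove NP-hardness within $2-\epsilon$. Their reduction, like ours, extracts the solution of a path problem from a good tree.

Our starting point is the problem of finding a path that avoids forbidden pairs of vertices, shown NP-complete by Gabow, Maheshwari and Osterweil [GMO76]. We need a planar version and include a proof. Threading one long path through planar gadgets, as we do, is similar in spirit to the work of Kostitsyna and Polishchuk [KP12].

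## 4 Our contribution

The design of the incremental sparsifier in [KMP10] is motivated by the observation that a cycle is badly approximated by a path. We use that observation as a constraint: a long path of heavy edges *must be kept* by every good tree. Dually, a large bundle of parallel paths *must not be relied on*, because the tree would route the whole bundle through one of them. Since a tree has no cycles, keeping a path forbids every other connection between its ends. These constraints are enough to express satisfiability, and violating any one of them costs a polynomial factor.

**Theorem 4.1.** *Fix $0<\epsilon<1/4$ and $0<\delta\le1$. Given an unweighted planar graph $G$ and an integer $k=\Theta(n^\delta)$, it is NP-hard to distinguish between*
$$\tau(G)\le k^{1/2+\epsilon}\qquad\text{and}\qquad \mathrm{opt}_k(G)\ge k^{1-\epsilon}.$$
*For $\delta=1$ one may take $k=2m$. Under ETH there is a constant $C=C(\epsilon)$ such that no polynomial time algorithm distinguishes the two cases on inputs with $k\le(\log n)^C$.*

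With weights, the construction can be substituted into itself.

**Theorem 4.2.** *Fix $0<\delta\le 1$. Consider planar graphs of bounded degree with polynomially bounded integer weights, and $k=\Theta(n^\delta)$.*

*(a) For every fixed integer $r\ge2$ and every sufficiently small fixed $\epsilon>0$, it is NP-hard to distinguish between*
$$\tau(G)\le k^{\frac{2}{r(r+1)}+\epsilon}\qquad\text{and}\qquad \mathrm{opt}_k(G)\ge k^{\frac{2}{r+1}-\epsilon}.$$

*(b) There are constants $C,c>0$ such that, under ETH, no polynomial time algorithm distinguishes between*
$$\tau(G)\le(\log k)^C\qquad\text{and}\qquad \mathrm{opt}_k(G)\ge\exp\big(c\sqrt{\log k\log\log k}\big).$$

Our last theorem needs no complexity assumption. A *monotone sampler* for a spanning tree $T$ makes a fixed number of independent, identically distributed draws from the edges of $G$. Among off-tree edges, the probability of being drawn is a nondecreasing function of the stretch, measured with the weights of $G$. The output is any reweighted subgraph of the union of $T$ and the drawn edges. The incremental sparsifier of [KMP10] is of this form.

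**Theorem 4.3.** *For infinitely many $\nu$ and every $1\le k\le\nu^{1/3}$, there is an unweighted graph with $\nu\le n\le2\nu$ and $m\le3\nu$ that has the following property. For every spanning tree, every monotone sampler that makes at most $m/k$ off-tree draws in expectation has condition number $\Omega(k\log^2n)$ with probability at least $1-\nu^{-1/4}$.*

### 4.1 Implications for the choice of a preconditioner

The condition number of a given subgraph can be estimated in polynomial time, so the hardness results apply to algorithms that output a subgraph. Assume P ≠ NP, or NP ⊄ BPP for randomized algorithms.

For $k=\Theta(n^\delta)$, the second case of Theorem 4.1 matches the guarantee of [KMP10] up to a factor $k^{\epsilon+o(1)}$. So on graphs with $\tau(G)\le k^{1/2+\epsilon}$, their nearly-linear time algorithm already attains the best exponent that polynomial time can guarantee. Taking $k=2m$ shows that the best spanning tree, with or without reweighting, cannot be approximated within $n^{1/2-\epsilon}$ for any fixed $\epsilon>0$.

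Theorem 4.2(a), with $r>d$, excludes a guarantee of the form $(\tau(G)\log n)^d$ on weighted graphs for every constant $d$. This holds even if the algorithm may add $\Theta(n^{1-\delta})$ edges and change all weights, while the tree it competes with may do neither.

The proof of Theorem 4.2 also gives the following.

**Corollary 4.4.** *For every fixed $\epsilon>0$, the least maximum stretch of a spanning tree of a weighted planar graph is NP-hard to approximate within $n^{1/3-\epsilon}$.*

## 5 Forbidden pairs and spanning trees

An *instance* $I=(Q,s,t,F)$ consists of a connected simple graph $Q$ of maximum degree at most $4$, two vertices $s,t$, and a nonempty set $F$ of disjoint pairs of other vertices. We require that $Q$ remain planar when $st$ and all pairs of $F$ are added as edges. A simple $s$–$t$ path in $Q$ is *safe* if it contains at most one vertex of each pair. Put $N=|V(Q)|+|E(Q)|+|F|$.

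**Lemma 5.1.** *3SAT reduces in polynomial time to deciding whether an instance has a safe path.*

**Proof.** We use the following fact from [DJP+94]. Satisfiability is NP-complete for formulas with a planar variable–clause incidence graph in which every clause has two or three literals, and every variable occurs twice with one sign and once with the other.

There are two gadgets. Each is drawn in a disk, with an entry $i$, an exit $o$ and some *ports* on the boundary.

- A *switch* is a cycle formed by two routes from $i$ to $o$. Its ports are the inner vertices of the routes.
- A *selector* has boundary cycle $i,\alpha,z,\beta,o,\gamma$ and ports $\alpha,\beta,\gamma$. Inside it is a path $i,p,z,q,o$. The pair $\{p,q\}$ is put in $F$ and drawn in the face $i,p,z,q,o,\gamma$.

The safe routes through a selector are $i\gamma o$, $i\alpha zqo$, $ipz\beta o$ and $i\alpha z\beta o$. Thus at least one port is used, and any one port can be the only one used.

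Take a straight-line drawing of the incidence graph. Replace each vertex by a gadget in a small disk, so that every incidence edge ends at its own port. A clause with three literals becomes a selector. A clause with two becomes a switch with one port on each route. A variable becomes a switch with its positive occurrences on one route and its negative occurrences on the other. This is possible because any two of its three edges are consecutive. Taking a route will mean that the literal on it is false.

Next draw a simple closed curve that passes once through each disk, from entry to exit, and crosses the incidence edges transversally a polynomial number of times. For example, visit the disks from left to right, wind around each one as far as needed, and return around the outside. At each crossing insert a switch along the curve, with one port facing the clause and one facing the variable.

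The arcs of the curve between gadgets become edges of $Q$, except for one arc whose ends become $s$ and $t$. Each piece of an incidence edge joins two ports, and these form a pair of $F$. The drawing shows that the planarity requirement holds. A simple $s$–$t$ path is exactly a choice of one route through each gadget.

Suppose the path is safe. In each clause it uses some port. Along the incidence edge at that port, each switch in turn is forced to use the port facing the variable. The port at the variable is therefore unused, so its literal is true and the clause is satisfied.

Conversely, take a satisfying assignment and the corresponding routes through the variables. In each clause use only the port of one true literal. Along that incidence edge use the ports facing the variable, and along all other incidence edges use the ports facing the clause. The resulting path is safe. ∎

A *part* of a graph $G$ is a connected subgraph $\Gamma$ with two terminals, such that all edges of $G$ at its other vertices belong to $\Gamma$. If $T$ is a spanning tree of $G$, every component of $T\cap\Gamma$ contains a terminal. We call $\Gamma$ *closed* if there is one component and *open* if there are two. An edge of an open part that joins the two components is a *crossing edge*.

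**Lemma 5.2.** *Let a part $\Gamma$ be a series composition of smaller parts. If $\Gamma$ is closed, all of them are closed. If $\Gamma$ is open, exactly one of them is open, and the tree path of each of its crossing edges traverses all the others from terminal to terminal.*

**Proof.** The part $\Gamma$ is closed exactly when all the smaller parts are. Two open parts would separate a junction between them from both terminals of $\Gamma$, which is impossible. The ends of a crossing edge lie in different components of $T\cap\Gamma$. Its tree path must therefore leave $\Gamma$ at one terminal and return at the other. ∎

Both reductions use the following construction.

> **Cell**
>
> *Input:* an instance $I$, a two-terminal graph $\Gamma$, a weight $w$.
> *Output:* a graph with terminals $s,t$.
>
> 1. Take a copy of $Q$ and give each edge weight $w$.
> 2. For each pair in $F$, attach a new copy of $\Gamma$ with its terminals at that pair.

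If $\Gamma$ can be drawn in the plane with its terminals on a common face, then so can the cell. Series composition also preserves this property.

**Lemma 5.3.** *(a) If $I$ has a safe path $P$, there is a set $S$ with $P\subseteq S\subseteq E(Q)$ such that $S$, together with any spanning trees of the copies of $\Gamma$, is a spanning tree of the cell.*

*(b) Suppose $I$ has no safe path and the cell is a part of a graph with spanning tree $T$. If the cell and all its copies of $\Gamma$ are closed, then the $s$–$t$ path of $T$ traverses some copy from terminal to terminal.*

**Proof.** (a) Regard the pairs as edges. Each has an endpoint outside $P$, and that endpoint has degree one in $P\cup F$. So $P\cup F$ is a forest. As $Q$ is connected, edges of $Q$ extend it to a spanning tree $S\cup F$ on $V(Q)$. Now replace each pair by the tree of its copy.

(b) Otherwise the path lies in $Q$, and so it contains both vertices of some pair. The closed copy at that pair joins them by a second path in $T$, a contradiction. ∎

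It is enough to prove hardness for trees, because repetition exhausts the budget of extra edges.

**Lemma 5.4.** *Let $G_0$ be a simple planar graph with $m_0$ edges, and let $k=2m_0$. Form $G$ from $j\ge1$ copies of $G_0$ in a row, consecutive copies sharing one vertex and no vertex lying in three copies. Then $G$ is planar, $n=\Theta(jk)$, and:*

*(a) if a spanning tree of $G_0$, with the weights of $G_0$, satisfies $L_{G_0}\preceq\kappa L_T$, then $\tau(G)\le\kappa$;*

*(b) if every reweighted spanning tree of $G_0$ has condition number at least $\kappa$, then $\mathrm{opt}_k(G)\ge\kappa$.*

**Proof.** Joining planar graphs at cut vertices preserves planarity, and $G_0$ has $\Theta(m_0)$ vertices. For (a), use the tree in every copy and add the inequalities. For (b), note that $m/k=j/2$. A connected subgraph within the budget is connected on every copy and has fewer than $j$ extra edges. It is therefore a tree on some copy, and Lemma 2.2 applies. ∎

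## 6 A quadratic gap for unweighted graphs

The *bundle* $B(h,\ell)$ consists of $h$ internally disjoint paths between two terminals, each with $\ell\ge2$ unit edges. When a bundle is a part of a graph, Lemma 2.1(a) applies to all its tree edges. An open bundle has $h$ crossing edges, one on each path.

**Lemma 6.1.** *If a part $B(h,\ell)$ of $G$ is closed in a reweighted spanning tree $T$, then $\kappa(G,T)\ge(h-1)\ell/2$.*

**Proof.** Normalize $T$. Exactly one path $R$ of the bundle lies entirely in $T$, and it has resistance at least $\ell/2$. Each other path misses one edge, whose tree path contains $R$. Apply Lemma 2.1(b). ∎

For an integer $a\ge2$, a *chain* is a series composition of $a$ copies of $B(a,2)$. The chain is expensive to open, while the bundle $B(a,a)$ is expensive to close.

> **QuadraticGap**
>
> *Input:* an instance $I$, an integer $a\ge2$.
> *Output:* an unweighted planar graph $G_0$.
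>
> 1. Form $\mathrm{Cell}(I,\text{chain},1)$.
> 2. Attach one copy of $B(a,a)$ with terminals $s,t$.

The output has $m_0=|E(Q)|+2a^2|F|+a^2$ edges, so $a^2\le m_0\le2Na^2$.

**Lemma 6.2.** *If $I$ has a safe path, then $G_0$ has a spanning tree with unit weights such that $L_{G_0}\preceq10aN^2L_T$.*

**Proof.** Let $P$ be the safe path. In the cell take a tree given by Lemma 5.3(a). In the bundle $B(a,a)$ delete the edge at $t$ from each path, leaving paths $P_1,\dots,P_a$ from $s$ to vertices $u_1,\dots,u_a$. This defines $T$. There are three kinds of off-tree edges.

Each $B(a,2)$ in a chain has $a-1$ off-tree edges. Their tree paths have three edges and stay inside that $B(a,2)$. By (1), all such edges together contribute at most $3a\,\mathcal E_x(T)$.

There are at most $N$ off-tree edges in $Q$. A tree path through a chain has $2a$ edges, so each of them has stretch at most $2aN$. They contribute at most $2aN^2\mathcal E_x(T)$.

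For the deleted edges of $B(a,a)$ we split the tree path at $s$:
$$(x_{u_i}-x_t)^2\le2(x_{u_i}-x_s)^2+2(x_s-x_t)^2\le2a\,\mathcal E_x(P_i)+2N\,\mathcal E_x(P).$$
The paths $P_i$ are edge-disjoint, so the sum over $i$ is at most $(2a+2aN)\mathcal E_x(T)$.

Including the tree edges, the total factor is $1+5a+2aN+2aN^2\le10aN^2$. ∎

**Lemma 6.3.** *If $I$ has no safe path, every reweighted spanning tree of $G_0$ has condition number at least $a(a-1)/2$.*

**Proof.** Let $T$ be normalized, with condition number $\kappa$. If $B(a,a)$ is closed, Lemma 6.1 gives the claim.

Suppose some chain is open. By Lemma 5.2 it contains exactly one open $B(a,2)$, and the tree paths of its $a$ crossing edges traverse the other $a-1$ bundles of the chain. At least half of those bundles lie on one side. They form a common tree path with at least $a-1$ edges, and hence with resistance at least $(a-1)/2$. Lemma 2.1(b) gives the claim.

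In the remaining case $B(a,a)$ is open and all chains are closed. The $s$–$t$ path of $T$ then lies in the cell. By Lemma 5.3(b) it traverses a chain, so its resistance is at least $2a/2=a$. It is contained in the tree paths of all $a$ crossing edges of $B(a,a)$, and therefore $\kappa\ge a^2$. ∎

**Proof of Theorem 4.1.** Let $a=N^D$ for a fixed integer $D\ge2/\epsilon$, and apply Lemma 5.4 to $G_0$. Then $2a^2\le k\le4Na^2$ and $N^2\le k^{1/D}$. If there is a safe path,
$$\tau(G)\le10aN^2\le10k^{1/2+1/D}.$$
If there is none,
$$\mathrm{opt}_k(G)\ge a^2/4\ge k^{1-1/D}/16 .$$
For large $N$ these imply the stated bounds. Taking $j=\Theta(k^{1/\delta-1})$ copies gives a polynomial reduction with $k=\Theta(n^\delta)$. One copy gives $k=2m$.

For the last assertion, start from a 3SAT formula with $v$ variables and no repeated clauses. Then $k\le v^{O(1)}$. With $j=2^{\lceil\sqrt v\rceil}$ we have $k\le(\log n)^C$ and $n=2^{O(\sqrt v)}$. An algorithm polynomial in $n$ would contradict ETH. ∎

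## 7 Amplifying the gap by recursion

When there is no safe path, a good tree has to cross a cell by a route of high resistance. Many cells in series behave like a long path, which is itself expensive to open. They can therefore take the place of $\Gamma$ in a larger cell, and each such substitution multiplies the gap by $a$.

For integers $a\ge N$ and $r\ge2$, define
$$M_i=a^{r-i}+1,\qquad y_i=\frac{M_0M_1\cdots M_i}{a^i}\qquad(0\le i<r).$$

> **RecursiveGap**
>
> *Input:* an instance $I$, integers $a\ge N$ and $r\ge2$.
> *Output:* a weighted planar graph $G_0$.
>
> 1. Let $\Gamma_0$ be a path of $M_0$ unit edges.
> 2. For $i=1,\dots,r-1$, let $w_i=aN/y_{i-1}$, and let $\Gamma_i$ be a series composition of $M_i$ copies of $\mathrm{Cell}(I,\Gamma_{i-1},w_i)$. These are the cells of *level* $i$.
> 3. Join the terminals of $\Gamma_{r-1}$ by an edge $e^*$ of weight $a/y_{r-1}$.

Level $i$ multiplies the number of edges by a factor between $M_i$ and $NM_i$. Hence
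$$a^{r(r+1)/2}\le m_0\le(2N)^r a^{r(r+1)/2}. \tag{2}$$
Multiplying all weights by $M_0\cdots M_{r-1}$ makes them integers of size at most $m_0^3$, and changes no stretch or condition number. We analyze the graph before this scaling. Since $s$ and $t$ belong to no pair, each vertex lies in at most two copies of $Q$, so the degrees are bounded.

**Lemma 7.1.** *If $I$ has a safe path, then $G_0$ has a spanning tree, with the weights of $G_0$, such that every stretch is at most $aN^2$ and $L_{G_0}\preceq raN^3L_T$.*

**Proof.** Keep all copies of $\Gamma_0$, use Lemma 5.3(a) in every cell, and omit $e^*$. The tree crosses a cell of level $i$ along the safe path, with resistance at most $N/w_i=y_{i-1}/a$. So it crosses $\Gamma_i$ with resistance at most $M_iy_{i-1}/a=y_i$. This also holds for $i=0$, since $y_0=M_0$. In particular, $e^*$ has stretch at most $a$.

Every other off-tree edge belongs to the copy of $Q$ in some cell, say of level $i$. Its tree path stays in that cell. The path consists of at most $N$ pieces, each an edge of $Q$ or a traversal of $\Gamma_{i-1}$, and each of resistance at most $y_{i-1}$. The stretch is thus at most $w_iNy_{i-1}=aN^2$.

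A cell has at most $N$ such edges, and cells of the same level are edge-disjoint. By (1), each level contributes at most $aN^3\mathcal E_x(T)$. The total factor is at most $1+a+(r-1)aN^3\le raN^3$. ∎

In Lemma 7.1 the costs of the levels add up. Without a safe path they multiply.

**Lemma 7.2.** *Suppose $I$ has no safe path. Let $T$ be a reweighted spanning tree of $G_0$ in which every tree edge in a copy of $\Gamma_0$ has resistance at least $1/2$. Then some edge has stretch at least $a^r/2$.*

**Proof.** Assume that every stretch is less than $a^r/2$. Put $z_i=a^iy_i/2$, so that $z_0=M_0/2$ and $z_i=M_iz_{i-1}$. We show by induction that every copy of $\Gamma_i$ is closed, and that the tree path between its terminals has resistance at least $z_i$.

If a copy of $\Gamma_0$ were open, the tree path of its missing unit edge would contain the other $a^r$ edges. That edge would have stretch at least $a^r/2$. So the copy is closed, with resistance at least $z_0$.

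Now let $i\ge1$. All copies of $\Gamma_{i-1}$ are closed. By Lemma 5.3(b), the tree crosses each closed cell of level $i$ with resistance at least $z_{i-1}$. Suppose a copy of $\Gamma_i$ is open. By Lemma 5.2 it has exactly one open cell. Since $Q$ connects $s$ to $t$, that cell has a crossing edge in its own copy of $Q$, of weight $w_i$. The tree path of this edge traverses the other $a^{r-i}$ cells, so its stretch is at least
$$w_i\,a^{r-i}z_{i-1}=\frac{aN}{y_{i-1}}\cdot a^{r-i}\cdot\frac{a^{i-1}y_{i-1}}2=\frac{Na^r}2 .$$
This contradicts the assumption. Hence the copy is closed, with resistance at least $M_iz_{i-1}=z_i$.

Finally, $\Gamma_{r-1}$ is closed, so $e^*$ is not in $T$. Its stretch is at least $az_{r-1}/y_{r-1}=a^r/2$, again a contradiction. ∎

**Proof of Theorem 4.2.** By Lemma 2.1(a), every normalized tree satisfies the resistance condition of Lemma 7.2. By Lemma 2.1(b), its condition number is at least its largest stretch. Lemma 5.4 therefore gives a graph $G$ with
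$$\tau(G)\le raN^3\quad\text{if there is a safe path},\qquad \mathrm{opt}_k(G)\ge a^r/2\quad\text{if there is none}.$$
We choose the number of copies so that $k=\Theta(n^\delta)$.

For (a), let $a=N^D$ for a fixed integer $D\ge4/\epsilon$. The reduction is polynomial because $r$ is fixed. From (2) and $k=2m_0$ we get
$$a\le k^{\frac2{r(r+1)}},\qquad N\le k^{1/D},\qquad a^r\ge \frac{k^{2/(r+1)}}{8N^2}.$$
For large $N$ these give the stated bounds.

For (b), start from a 3SAT formula with $v$ variables and no repeated clauses, so that $N\le v^{O(1)}$. Let $a=\max(N,v)$ and $r=\lceil v^{1/4}\rceil$. By (2), $\log k=\Theta(\sqrt v\log v)$. It follows that $raN^3\le(\log k)^C$ and
$$\log(a^r/2)=\Theta(v^{1/4}\log v)=\Theta\big(\sqrt{\log k\log\log k}\big).$$
The graph is built in time $2^{o(v)}$, so an algorithm polynomial in its size would contradict ETH. ∎

**Proof of Corollary 4.4.** Use $G_0$ with $r=2$ and $a=N^D$, and note that Lemma 7.2 applies to trees with their original weights. The least maximum stretch is at most $aN^2$ if there is a safe path, and at least $a^2/2$ otherwise. By (2), $n=O(N^2a^3)$. The ratio $a/(2N^2)$ exceeds $n^{1/3-\epsilon}$ when the constant $D$ is large enough. ∎

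## 8 Sampling by stretch

Bundles also show that the analysis in [KMP10] is tight up to its $\log\log n$ factors. A graph of high girth uses up the samples, and among many small bundles one then receives none.

**Proof of Theorem 4.3.** For infinitely many $\nu$ there is a connected $4$-regular graph $A$ with $\nu$ vertices and girth $g=\Theta(\log\nu)$ [ES63]. Take $\nu$ large and put
$$\ell=\lfloor g/2\rfloor,\qquad h=\lfloor (k\ln\nu)/24\rfloor,\qquad b=\lfloor\nu/(h\ell)\rfloor\ge\sqrt\nu .$$
Attach $b$ copies of $B(h,\ell)$ to a vertex of $A$, each by one terminal. The resulting graph has at most $2\nu$ vertices and at most $3\nu$ edges.

Any spanning tree restricts to a spanning tree of $A$ and of each bundle. In $A$ there are more than $\nu$ off-tree edges, all of stretch at least $g-1$. In each bundle there are $h-1$ off-tree edges, all of stretch exactly $2\ell-1\le g-1$.

Suppose the sampler makes $q$ draws, and let $p$ be the probability of drawing a given off-tree edge of a bundle. Monotonicity gives $qp\nu\le m/k$, so $qp\le3/k$. A draw hits the off-tree edges of a given bundle with probability $\pi=(h-1)p$, and $\pi\le1/b\le1/2$. The bundle is missed by all draws with probability
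$$(1-\pi)^q\ge e^{-2q\pi}\ge\nu^{-1/4}.$$
The expected number of missed bundles is therefore at least $\nu^{1/4}$. Two given bundles are both missed with probability $(1-2\pi)^q\le(1-\pi)^{2q}$, so the variance is at most the mean. By Chebyshev's inequality, some bundle is missed with probability at least $1-\nu^{-1/4}$.

On a missed bundle the output is disconnected or is a reweighted spanning tree. Lemmas 2.2 and 6.1 show that its condition number is at least $(h-1)\ell/2=\Omega(k\log^2n)$. ∎

## 9 Comments / Extensions

All our lower bounds concern reweighted subgraphs, the kind of preconditioner produced in [ST14, KMP10, KMST10, JS21]. The proofs do not cover preconditioners with new edges or vertices, which could for instance replace a bundle by a single edge. Nor do they bound the time needed to solve a linear system. In the polylogarithmic range of Theorem 4.1, the exponent $C$ depends on $\epsilon$, and we make no claim about the particular value of $k$ used by the solver of [KMP10].

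For polynomially large $k$, the best approximation ratio for $\mathrm{opt}_k$ lies between $k^{1/2-\epsilon}$ (assuming P ≠ NP) and $k^{1+o(1)}$. We have not closed this gap. We also do not know whether Theorem 4.2 has a matching algorithm: given a graph with $\tau(G)\le\kappa$, where $\log n\le\kappa\le n$, can one efficiently find a spanning tree of condition number $\exp(O(\sqrt{\log n\log\kappa}))$?

## References

[ACKT26] S. Atalig, M. Chrobak, P. Kolman, H. R. Tiwary. Sublinear approximations for spanning tree congestion. arXiv:2611.06209, 2026.

[BH03] E. Boman, B. Hendrickson. Support theory for preconditioning. *SIAM J. Matrix Anal. Appl.*, 2003.

[CC95] L. Cai, D. Corneil. Tree spanners. *SIAM J. Discrete Math.*, 1995.

[CKM+14] M. Cohen, R. Kyng, G. Miller, J. Pachocki, R. Peng, A. Rao, S. Xu. Solving SDD linear systems in nearly $m\log^{1/2}n$ time. *STOC*, 2014.

[DJP+94] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.

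[EP08] Y. Emek, D. Peleg. Approximating minimum max-stretch spanning trees on unweighted graphs. *SIAM J. Comput.*, 2008.

[ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

[Fen19] Z. Feng. GRASS: Graph spectral sparsification leveraging scalable spectral perturbation analysis. arXiv:1911.04382, 2019.

[GMO76] H. Gabow, S. Maheshwari, L. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Software Eng.*, 1976.

[Haj26] M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.

[HH26] D. E. Hershkowitz, R. Z. Huang. Flows in high degree places: Sublinear spanning tree congestion. arXiv:2611.12827, 2026.

[IP01] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[JS21] A. Jambulapati, A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. *SODA*, 2021. arXiv:2011.08806.

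[KMP10] I. Koutis, G. Miller, R. Peng. Approaching optimality for solving SDD linear systems. *FOCS*, 2010. arXiv:1003.2958.

[KMP11] I. Koutis, G. Miller, R. Peng. A nearly-$m\log n$ time solver for SDD linear systems. *FOCS*, 2011.

[KMST10] A. Kolla, Y. Makarychev, A. Saberi, S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. *STOC*, 2010. arXiv:0912.1623.

[KP12] I. Kostitsyna, V. Polishchuk. Simple wriggling is hard unless you are a fat hippo. *Theory Comput. Syst.*, 2012.

[LW08] C. Liebchen, G. Wünsch. The zoo of tree spanner problems. *Discrete Appl. Math.*, 2008.

[ST14] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
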